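# On the Timing of Chain-of-Thought in Multi-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can write thought tokens while it reads its input or after it has finished. Since attention keeps the whole input accessible, one might expect this choice to matter little. We prove that it can change the number of tokens required from one to almost linear. For every $L\ge4$ and $\varepsilon>0$, we give an explicit function of $n$ bits that an $L$-layer softmax transformer of polylogarithmic size computes with a single thought token inserted into the input. A transformer with up to $2L-4$ layers and size $n^{\delta}$, for a constant $\delta>0$, needs more than $n^{1-\varepsilon}$ tokens if they all follow the input. More generally, $k$ interleaved tokens at depth $L$ cannot be replaced by depth $(k+1)L-3k-1$ together with $n^{1-\varepsilon}$ post-input tokens. Both thresholds are close to optimal, since depth $(k+1)L$ suffices, and so do $n+k+1$ post-input tokens. The lower bounds are unconditional for finite-precision models and allow sampled decoding. We also show that moving a question from the front of a document to its end can raise the required reasoning length from zero to $n^{1-\varepsilon}$.

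## 1 Introduction

Chain-of-thought (CoT) lets a language model feed its own outputs back as inputs. Usually the model reads the entire prompt before it starts to reason. Self-Notes (Lanchantin et al., 2023) and Quiet-STaR (Zelikman et al., 2024) let it reason partway through the text, and both report empirical gains.

The theory of CoT for transformers has concentrated on how many tokens are generated (Merrill and Sabharwal, 2024; Li et al., 2024). Zubić et al. (2026) studied *when* they are generated, for state-space models (SSMs). They summarized the action of each layer on an input block by a short message, and showed that interleaved thoughts overcome a function-composition lower bound that survives any amount of post-input reasoning.

Their argument depends on the small state that an SSM retains at the end of the input. A transformer retains its entire key–value cache, which every later token can consult. Zubić et al. do not analyze transformers, and suggest in passing that this access makes timing less important for them. This leaves a basic question open: *can a transformer postpone its reasoning until the input ends, at a modest cost in extra tokens?*

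**This work.** We show that in general it cannot.

1. **A lower bound for post-input reasoning (Theorem 1).** We define a composition task with parameters $L\ge4$ and $k\ge1$. Transformers of depth $(k+1)L-3k-1$ and small polynomial size need more than $n^{1-\varepsilon}$ post-input tokens to solve it.

2. **A construction with interleaved reasoning (Theorem 2, Corollary 1).** An $L$-layer softmax transformer of polylogarithmic size solves the task with $k$ interleaved tokens. One token already gives a separation at equal depth. Four layers and a constant number of tokens give a separation against any prescribed constant depth.

3. **Near-optimality and a token hierarchy (Proposition 1, Corollary 2).** Interleaved tokens can be removed by adding $L$ layers per token, or by transcribing the input. For $L\ge3k+1$, even the $k$-th interleaved token cannot be traded for $n^{1-\varepsilon}$ post-input tokens.

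4. **The position of the question (Theorem 3).** There is a task that four layers solve without CoT when the question precedes the document. When it follows the document, a prescribed constant depth requires almost linear CoT.

**Techniques.** In one layer, a later token learns about an earlier block only through one short message, which resembles the block summaries of Zubić et al. We apply this observation to a function-composition task whose tables are *implicit*. Computing one table entry takes almost linear work. Input positions can share this work if they know which entry is wanted, and an interleaved token tells them. We call the index of the wanted entry the *key*.

One might try to guess the chain of thought and then invoke an exponentially small correlation bound. This cannot work for a fixed input distribution. An $L$-layer transformer can hard-wire the likeliest keys, check them at the last position, and toss a coin if they are wrong. Its advantage is at least $1/(2n)$.

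We therefore build the hard input against the given transformer, one block at a time. To each key we attach a nonnegative *readiness*, which measures how well the cache supports that key. We prove that the product of the readiness values over all keys is tiny on average. We then prove that a transformer that is always ready for the true key, before it can know that key, makes this product too large.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the model and task. Sections 4 and 5 give the lower and upper bounds. Section 6 treats question order, and Section 7 discusses scope and open problems. Appendices A and B contain the deferred proofs.

## 2 Related Work

**Timing of thought tokens.** The closest work is Zubić et al. (2026). We take from it the distinction between the two placements, and function composition as a benchmark. Their lower bound uses pointer chasing (Nisan and Wigderson, 1993) on explicit tables. A transformer can follow such pointers after the input with one token per table, so a different task is needed. We know of no earlier separation of the two placements for transformers.

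**Communication bounds for attention.** Sanford et al. (2023) and Peng et al. (2024) summarized attention by partial sums to obtain one-layer lower bounds. Chen, Peng and Wu (2025) proved the first unconditional bound for multi-layer decoder-only transformers. We borrow their central idea of using blocks of rapidly decreasing length, so that later blocks can extract little from earlier ones. Their lower bound concerns models without CoT, and a short chain of thought solves their task.

**Lower bounds on reasoning length.** Such bounds have been proved for one layer (Peng et al., 2024; Barceló et al., 2025), for unique hard attention (Amiri et al., 2025), and in the bounded attention prefix oracle model (Tomlinson et al., 2026). They do not compare placements. Our bound applies to multi-layer softmax transformers, on a task that the same architecture solves with one well-placed token.

**Multiparty communication and data structures.** Our task is built from generalized inner products. The squaring step in Lemma 2 adapts the argument of Babai, Nisan and Szegedy (1992). Preprocessing data before learning which row will be queried resembles the multiphase problem of Pătraşcu (2010). We rely on the bounded depth of the preprocessing and make no claim about general data structures.

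**Input order.** Arora et al. (2024) showed that input order affects the memory that recurrent models need. Leviathan et al. (2025) observed that repeating a prompt can help language models. Theorem 3 proves an order effect for models that keep the full cache and may reason afterwards.

## 3 Preliminaries

**Definition 1 (Generalized decoder).** A decoder of depth $D$ and size $B$ has states $h_{\ell,t}\in\{0,1\}^B$. On tokens $x_1,x_2,\dots$, it sets $h_{0,t}=\operatorname{emb}(x_t,t)$. For $1\le\ell\le D$, position $t$ scans the cache with a $B$-bit accumulator:

$$
c_0=h_{\ell-1,t},\qquad c_u=\operatorname{att}_\ell(c_{u-1},h_{\ell-1,u})\quad(1\le u\le t),\qquad h_{\ell,t}=\operatorname{out}_\ell(c_t).
$$

The maps $\operatorname{emb}$, $\operatorname{att}_\ell$ and $\operatorname{out}_\ell$ are arbitrary and may depend on the input length.

**Remark 1 (What the model covers).** Consider a softmax transformer with $H$ heads, dimension $d$ and precision $p$, on streams of length $O(n)$. The accumulator can hold the querying position, its residual vector, and each head's running maximum, numerator and denominator. Left-to-right floating-point accumulation then gives $B=O(Hdp+\log n)$. Exact summation of $p$-bit fixed-point unnormalized weights gives $B=O(Hd(p+\log n))$.

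Arbitrary positional encodings, position-wise networks, hard attention and recurrent layers are also covered. Our lower bounds hold in this general model. Our main construction uses ordinary softmax attention.

**Definition 2 (Placement of thoughts).** The input consists of $n$ bits followed by a delimiter $\#$.

- An *interleaved* token is inserted at a fixed place after the first bit and before $\#$. It is a function of the last-layer state of the preceding position.
- *Post-input* tokens are appended after $\#$. Each of them, and the final answer, may depend arbitrarily on random coins and on all states computed so far at $\#$ and later positions.

Post-input tokens may thus be sampled or vector-valued.

### 3.1 Implicit function composition

Fix integers $L\ge4$ and $k\ge1$, and put

$$s=L-3,\qquad D=L-1+ks=(k+1)L-3k-1.$$

Note that $D\ge L$. Given integers $B\ge D$ and $T\ge1$, let

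$$\kappa=2^{-4D-6},\qquad K=\text{the least power of two with }\kappa K\ge9DB,\qquad Q=K^{D-1}=2^b .$$

A *key* is an element of $\{0,\dots,Q-1\}$, which we identify with $\mathbb F_2^b$. Arithmetic on input bits is over $\mathbb F_2$. Positions within a block are numbered from $0$.

Suppose a block is $R$ times as long as the next one. The *children* of position $u$ of the later block are then positions $Ru,\dots,Ru+R-1$ of the earlier block. We write $\operatorname{ch}(u)$ for this set, and $\operatorname{ch}(S)$ for its union over $u\in S$.

**Definition 3 (Tower).** A tower consists of consecutive blocks $Z_1,\dots,Z_J$ with $|Z_j|=K|Z_{j+1}|$. Given a *seed* $e\in\mathbb F_2^{|Z_1|}$, its values are

$$V_1[u]=Z_1[u]\,e[u],\qquad V_j[u]=Z_j[u]\sum_{v\in\operatorname{ch}(u)}V_{j-1}[v].$$

Its *outgoing key* is $\sum_u V_J[u]\operatorname{lab}(u)\in\mathbb F_2^b$, where $\operatorname{lab}(u)$ is the binary expansion of $u\bmod Q$.

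**Definition 4 (The task IC).** The input has $k+1$ stages. Stage $0$ has blocks $Y_1,\dots,Y_L$. Each later stage has its own blocks

$$X_1,\dots,X_D,\;Y_1,\dots,Y_s .$$

The last block of the input has length $QKT$. Every other block is $K$ times as long as its successor, except that each $X_D$ is $QK$ times as long as its successor.

Let $w_1$ be the outgoing key of stage $0$ with the all-ones seed. In stage $i\ge1$, define for every key $w$

$$U_w[u]=\prod_{j=1}^{D}X_j\!\left[\left\lfloor\frac{Qu+w}{K^{j-1}}\right\rfloor\right],\qquad e_w[v]=\sum_{u\in\operatorname{ch}(v)}U_w[u],$$

where $u$ is a position of $X_D$ and $v$ is a position of $Y_1$. Let $w_{i+1}$ be the outgoing key of $Y_1,\dots,Y_s$ with seed $e_{w_i}$. The value of IC is the lowest bit of $w_{k+1}$.

The first block has length $TK^{2(k+1)D-k}$, and $K\le2^{8D}B$. Hence the input length satisfies

$$n\le T\,(2^{8D}B)^{2(k+1)D}.\tag{1}$$

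We also use throughout that $K\ge16$ and that every block $Z$ has length divisible by $QK$. In particular, $\kappa|Z|\ge9DBQ$.

**Why implicit tables?** Each later stage defines a map $w_i\mapsto w_{i+1}$, and IC composes these maps. A position of $X_D$ is the root of a tree with $Q$ leaves, and the key selects one path in that tree. A position that knows the key fetches only $D$ bits. The number of paths, however, far exceeds the size of its state.

### 3.2 Probes and hidden functions

**Definition 5 (Probes, tests, hiding).** Fix a decoder of depth $D$ and size $B$. Let $Z$ be a block and $\pi$ the prefix preceding it.

A *probe* $(\ell,c)$ returns the accumulator obtained by scanning $Z$ in layer $\ell$, starting from $c$. Its answer depends only on the layer-$(\ell-1)$ states of $Z$.

An *$r$-test* is a conjunction of at most $\kappa|Z|/(3B)$ statements "probe $(\ell,c)$ returns $c'$" with $1\le\ell\le r$. We write $g(\pi,Z)\in\{0,1\}$ for its value. The only $0$-test is the empty conjunction.

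A function $\varphi(Z)\in\mathbb F_2$ is *$r$-hidden after $\pi$* if every $r$-test $g$ satisfies

$$\left|\mathbb E_Z\!\left[(-1)^{\varphi(Z)}g(\pi,Z)\right]\right|\le2^{-\kappa|Z|}.$$

Expectations over blocks are uniform. As lists of statements, the tests do not depend on $\pi$. There are at most $2^{\kappa|Z|}$ of them, because $D4^B+1\le2^{3B}$.

## 4 Lower Bounds for Post-Input Reasoning

**Theorem 1 (Post-input lower bound).** Consider a decoder of depth at most $D$ and size $B$ that uses at most $T$ post-input tokens and no interleaved tokens. On some input, it outputs IC with probability at most $\frac12+2^{-T}$.

**Proof roadmap.** Lemma 1 shows that short continuations cannot predict a hidden function. Lemma 2 shows that each block of a tower extends hiding by one layer. Lemma 3 shows that the cache cannot always be ready for all keys. Lemma 4 uses this to carry hiding from one stage to the next. Full proofs are in Appendix A. By adding identity layers, we assume that the depth is exactly $D$.

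### 4.1 Block summaries

A *continuation* is a string of tokens following a block. When we count the positions of several continuations, a common initial segment is counted once.

**Lemma 1 (Short continuations).** Let $\varphi$ be $r$-hidden after $\pi$, where $r\le D$. Fix continuations of $Z$ with at most $3|Z|/K$ positions in total. If $f\in[-1,1]$ is a function of their states in layers $0,\dots,r$, then

$$\left|\mathbb E_Z[(-1)^{\varphi}f]\right|\le2^{-\kappa|Z|/2}.$$

For $r=D$, this also holds when each token is chosen from the earlier states of its continuation.

*Proof sketch.* Each position needs one probe per layer. So $f$ is computed by a decision tree with few leaves, and each leaf is an $r$-test. ∎

An $(r+1)$-test on a later block depends only on that block's states in layers $0,\dots,r$. Lemma 1 therefore applies to products of such tests.

### 4.2 Hiding along a tower

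Take a tower with $J\le D$ blocks, a fixed seed, and a set $\Omega$ of *marked* positions of $Z_1$. For a set $S$ of positions of $Z_j$, put

$$\varphi_S=\sum_{u\in S}V_j[u],\qquad \operatorname{dens}(S)=\frac{|\Omega\cap\operatorname{ch}^{j-1}(S)|}{|Z_1|}.$$

Let $\theta$ satisfy $\theta4^{1-J}\ge16^{-D}$. Let $\mathcal S_J$ be a family of at most $2^{\kappa|Z_J|}$ sets of positions of $Z_J$, each of density at least $\theta$. For $j<J$, define

$$\mathcal S_j=\{\operatorname{ch}(S):\ S\text{ is a set of positions of }Z_{j+1},\ \operatorname{dens}(S)\ge\theta4^{j-J}\}.$$

Then $|\mathcal S_j|\le2^{\kappa|Z_j|}$ for all $j$, since $1/K\le\kappa$.

**Lemma 2 (One layer per block).** Suppose that $\varphi_S$ is $r$-hidden after $\pi$ for all $S\in\mathcal S_1$, and that $r+J-1\le D$. With probability at least $1-2^{-2\kappa|Z_J|}$ over $Z_1,\dots,Z_{J-1}$, every $\varphi_S$ with $S\in\mathcal S_J$ is $(r+J-1)$-hidden after $(\pi,Z_1,\dots,Z_{J-1})$.

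*Proof sketch.* Squaring a correlation produces two independent copies of the later block. Their difference almost always selects a dense parity of the earlier block, to which Lemma 1 applies. ∎

For the $Y$-blocks of a stage we use the *standard families*. All positions are marked, $\theta=1/2$, and $\mathcal S_J$ consists of the sets

$$S_a=\{u:\langle a,\operatorname{lab}(u)\rangle=1\},\qquad a\in\mathbb F_2^b\setminus\{0\}.$$

Then $\varphi_{S_a}$ is the inner product of $a$ with the outgoing key. These families do not depend on the seed. Every member of $\mathcal S_1$ contains at least a $4^{-D}$ fraction of the positions of $Y_1$.

### 4.3 Readiness for a key

Fix a stage $i\ge1$ and an integer $0\le r\le D-1$. Write $X=(X_1,\dots,X_D)$ and $\nu=|Y_1|$, and let $\pi$ be the input before this stage. The *readiness* for a key $w$ is

$$
\Psi_w(\pi,X)=\mathbb E_{S,g}\left[\left(\mathbb E_{Y_1}\!\left[(-1)^{\sum_{v\in S}Y_1[v]e_w[v]}\,g(\pi,X,Y_1)\right]\right)^{2}\right]\in[0,1].
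$$

Here $S$ is uniform in the standard family $\mathcal S_1$, and $g$ is uniform among the $(r+1)$-tests on $Y_1$. Readiness is defined for every $w$, whether or not it is the key determined by $\pi$. Put

$$\eta=2^{-4\kappa\nu},\qquad\zeta=2^{-8\kappa Q\nu}.$$

There are at most $2^{2\kappa\nu}$ pairs $(S,g)$. Therefore

$$\Psi_w(\pi,X)<\eta\ \Longrightarrow\ \text{with seed }e_w,\text{ every }\varphi_S\ (S\in\mathcal S_1)\text{ is }(r+1)\text{-hidden after }(\pi,X).\tag{2}$$

**Lemma 3 (Joint readiness is small).** For every $\pi$,

$$\mathbb E_X\prod_{w}\Psi_w(\pi,X)\le3\zeta .$$

*Proof sketch.* Expanding the product adds up the paths of all keys. The resulting polynomial involves a constant fraction of the leaves of the $X$-tower, so Lemmas 1 and 2 bound its correlations. ∎

**Lemma 4 (A hidden key finds the cache unready).** Let $Z$ be the last block of stage $i-1$. Fix its prefix $\pi_0$, and write $w_i=w(Z)$. Suppose that $\langle a,w(Z)\rangle$ is $r$-hidden after $\pi_0$ for every $a\ne0$. Then there are $Z$ and $X$ with

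$$\Psi_{w(Z)}((\pi_0,Z),X)<\eta .$$

*Proof sketch.* Any product of readiness values is almost uncorrelated with the true key. If readiness for the true key were always at least $\eta$, each additional factor would shrink the expected product by at most a factor $2Q/\eta$. After $Q$ factors this contradicts Lemma 3. ∎

*Proof of Theorem 1.* In stage $0$, each $\varphi_S$ with $S\in\mathcal S_1$ is a nonzero linear form in $Y_1$, so it is $0$-hidden. By Lemma 2, we can fix all but the last block of this stage so that every nonzero parity of $w_1$ is $(L-1)$-hidden.

Now let $1\le i\le k$. Suppose that everything before the last block of stage $i-1$ is fixed, and that every nonzero parity of $w_i$ is $r$-hidden, where $r=L-1+(i-1)s\le D-1$. Fix that block and the next $X$-blocks as in Lemma 4. By (2), the hypothesis of Lemma 2 holds at depth $r+1$ for the $Y$-tower of stage $i$ with its true seed. So we can fix $Y_1,\dots,Y_{s-1}$ such that every nonzero parity of $w_{i+1}$ is $(r+s)$-hidden.

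After stage $k$, only the last block $Z$ is free, and IC is $D$-hidden. The delimiter and thought tokens occupy at most $T+1\le3|Z|/K$ positions. For each setting of the coins, Lemma 1 bounds the correlation between the answer and IC by $2^{-\kappa|Z|/2}\le2^{-T}$. Averaging over the coins gives success probability at most $\frac12+2^{-T}$ for uniform $Z$, and hence for some $Z$. ∎

## 5 Matching Upper Bounds

**Theorem 2 (Interleaved construction).** An $L$-layer softmax transformer computes IC on every input, using $k$ interleaved tokens of $b\le\log_2 n$ bits each and no post-input tokens. For fixed $L$ and $k$, it has $O(1)$ heads, dimension and precision $O(\log n)$, and position-wise networks of polylogarithmic size.

*Proof sketch.* The model writes $w_i$ just before stage $i$. Layer 1 delivers it to $X_D$, and layer 2 fetches the selected paths. The next $s$ layers evaluate the $Y$-tower, and layer $L$ computes $w_{i+1}$. See Appendix B. ∎

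**Corollary 1 (Separation of the two placements).** Fix $L\ge4$, $k\ge1$ and $0<\varepsilon<1$. Let $D=(k+1)L-3k-1$ and $\delta=\varepsilon/(4(k+1)D)$. For all large $n$, there is an explicit function of $n$ bits such that:

- (a) an $L$-layer softmax transformer of polylogarithmic size computes it with $k$ interleaved tokens;
- (b) no decoder of depth $D$ and size at most $n^\delta$ computes it with error at most $1/3$ using only $n^{1-\varepsilon}$ post-input tokens.

*Proof.* Take $B=\lfloor n^\delta\rfloor$ and $T=\lceil n^{1-\varepsilon}\rceil$. By (1), IC has $O(n^{1-\varepsilon/2})$ input bits. Pad it at the front with ignored bits. The proof of Theorem 1 treats the padding as part of the fixed prefix, and Theorem 2 is unaffected. ∎

For $k=1$, the excluded depth is $2L-4\ge L$. For $L=4$, it is $k+3$, which can be any constant from four upward.

### 5.1 Converse simulations and a token hierarchy

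**Proposition 1 (Removing interleaved tokens).** Fix $L$ and $k$. Consider a decoder of depth $L$ and size $B$ with $k$ interleaved and $T\le n$ post-input tokens. It can be simulated without interleaved tokens by a decoder of size $O(B+\log n)$ that has either

- (a) depth $L$ and $T+n+k+1$ post-input tokens, or
- (b) depth $(k+1)L$ and $T$ post-input tokens.

*Proof sketch.* For (a), transcribe the input and interleave thoughts in the copy. For (b), spend $L$ layers on each stretch between thought tokens. See Appendix B. ∎

Thus the token bound in Corollary 1 is optimal up to a factor $O(n^\varepsilon)$. Its depth bound is within $3k$ layers of the largest possible.

**Corollary 2 (Token hierarchy).** Let $L\ge3k+1$. For large $n$, no decoder of depth $L$ and size at most $n^{\delta/2}$ computes the function of Corollary 1 with error at most $1/3$ using $k-1$ interleaved and $n^{1-\varepsilon}$ post-input tokens.

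*Proof.* Proposition 1(b) would remove the interleaved tokens at depth $kL\le D$ and size at most $n^\delta$, contradicting Corollary 1(b). ∎

## 6 Question First versus Question Last

A document is often cached before the question about it is known. Lemma 3 shows that this can be expensive.

**Theorem 3 (Question order).** Let $D\ge4$, $B\ge D$ and $T\ge1$. There is an explicit Boolean function of a document of $n\le T(2^{8D}B)^{3D}$ bits and a question token of $O(D^2+D\log B)$ bits such that:

- (a) if the question comes first, a four-layer softmax transformer computes it without thought tokens, with size polylogarithmic in $n$ for fixed $D$;
- (b) if the question comes last, every decoder of depth $D$ and size $B$ using only $T$ post-input tokens succeeds with probability at most $\frac12+2^{-T}$ on some input.

*Proof.* Take $L=4$ and $k=D-3$. Let the document be the last stage of IC, and let the question be its incoming key $w$. The answer is the lowest bit of the outgoing key. The first block has length $TK^{3D-1}$, which gives the bound on $n$. Part (a) is the construction of Theorem 2 for one stage.

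For (b), apply Lemma 3 with empty $\pi$ and $r=D-1$. Since $3\zeta<\eta^Q$, some $X$ and $w$ satisfy $\Psi_w(\pi,X)<\eta$. Fix them. Here $s=1$, so (2) says that the answer is a $D$-hidden function of $Y_1$. The question, delimiter and thoughts occupy at most $T+2\le3|Y_1|/K$ positions. Lemma 1 finishes the proof as in Theorem 1. ∎

## 7 Discussion

**What an interleaved token provides.** An interleaved token carries a result from the last layer back to the first, where all later input positions can use it in parallel. A post-input token can compute the same result, but the input positions have already been processed by then. For IC, recovering their work takes almost as many tokens as copying the input.

**Limitations.** These are worst-case expressiveness results for an artificial task, with large constants. They assume finite-precision states and deterministic processing of the input, although decoding may be randomized. They do not show that training finds the construction, or that this mechanism explains the empirical gains of interleaved reasoning.

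### Open problems

**Q1. Small depth.** Does the separation hold when the interleaved transformer has two or three layers?

**Q2. The exact exchange rate.** In the worst case, one interleaved token is worth between $L-3$ and $L$ layers. What is the exact value?

**Q3. Average-case hardness.** Is there a single input distribution on which every small decoder with short post-input reasoning has constant error?

**Q4. Natural tasks.** Does a comparable gap occur for a standard problem such as program execution?

## 8 Conclusion

Full attention does not make the timing of reasoning irrelevant. At every depth of at least four, one thought token inside the input can be worth almost linearly many after it. The two direct ways of removing interleaved thoughts, adding layers and transcribing the input, are both close to optimal in the worst case.

## Appendix A: Deferred Proofs for the Lower Bound

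We use Hoeffding's inequality (Hoeffding, 1963). If the $\xi_u\in[0,a_u]$ are independent and $t>0$, their sum falls at least $t$ below its mean with probability at most $\exp(-2t^2/\sum_u a_u^2)$.

In particular, take weights $0\le a_u\le a$ with total $\Delta>0$, and keep each independently with probability $1/2$. Since $\sum_u a_u^2\le a\Delta$,

$$\Pr[\text{kept weight}<\Delta/4]\le\exp\!\left(-\frac{\Delta}{8a}\right).\tag{3}$$

Recall also that $16^{-D}=64\kappa$.

**Proof of Lemma 1.** By causality, the states of $\pi$ do not depend on $Z$. Process the continuation positions in stream order, and process layers $1,\dots,r$ at each position.

To compute a layer-$\ell$ state, first scan the known states of $\pi$. Cross $Z$ with one layer-$\ell$ probe. Then scan the continuation up to the current position, whose layer-$(\ell-1)$ states have all been computed. When $r=D$, this order also supplies the states needed to choose each token adaptively.

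Thus $f$ is computed by a decision tree whose number of probes is at most

$$\frac{3D|Z|}{K}\le\frac{\kappa|Z|}{3B}.$$

Each probe has at most $2^B$ answers, so the tree has at most $2^{\kappa|Z|/3}$ leaves. The indicator of each leaf is an $r$-test, and $f$ is constant on it. Summing over the leaves gives

$$\left|\mathbb E_Z[(-1)^\varphi f]\right|\le2^{\kappa|Z|/3}\,2^{-\kappa|Z|}\le2^{-\kappa|Z|/2}.\qquad∎$$

**Proof of Lemma 2.** Let $j<J$ and $r'=r+j-1$. Suppose that $Z_1,\dots,Z_{j-1}$ are fixed and that all $\varphi_S$ with $S\in\mathcal S_j$ are $r'$-hidden. Put $N=|Z_{j+1}|$.

Fix $S\in\mathcal S_{j+1}$ and an $(r'+1)$-test $g$ on $Z_{j+1}$, and define

$$\gamma(Z_j)=\mathbb E_{Z_{j+1}}[(-1)^{\varphi_S}g].$$

Let $z,z'$ be independent copies of $Z_{j+1}$, and let $S'=\{u\in S:z[u]\ne z'[u]\}$. By Definition 3,

$$\varphi_S(Z_j,z)+\varphi_S(Z_j,z')=\varphi_{\operatorname{ch}(S')}(Z_j).$$

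Consequently,

$$\mathbb E_{Z_j}\gamma^2=\mathbb E_{z,z'}\,\mathbb E_{Z_j}\!\left[(-1)^{\varphi_{\operatorname{ch}(S')}}\,g(Z_j,z)\,g(Z_j,z')\right].$$

Each position of $Z_{j+1}$ has density at most $1/N$, and $\operatorname{dens}(S)\ge64\kappa$. By (3), we have $\operatorname{dens}(S')\ge\operatorname{dens}(S)/4$ except with probability $2^{-8\kappa N}$.

When this holds, $\operatorname{ch}(S')\in\mathcal S_j$. The continuations $z,z'$ have at most $2N\le3|Z_j|/K$ positions. Lemma 1 then bounds the inner expectation by $2^{-\kappa KN/2}\le2^{-8\kappa N}$. Hence

$$\mathbb E_{Z_j}\gamma^2\le2^{1-8\kappa N}.$$

By Markov's inequality, $|\gamma|>2^{-\kappa N}$ has probability at most $2^{1-6\kappa N}$. There are at most $2^{2\kappa N}$ pairs $(S,g)$, and this collection does not depend on $Z_j$. So all $\varphi_S$ with $S\in\mathcal S_{j+1}$ are $(r'+1)$-hidden, except with probability $2^{1-4\kappa N}\le2^{-3\kappa N}$ over $Z_j$.

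Summing over the $J-1$ steps bounds the total failure probability by $D\,2^{-3\kappa|Z_J|}\le2^{-2\kappa|Z_J|}$. ∎

**Proof of Lemma 3.** Put $m=|X_D|=QK\nu$, so that $|X_1|=Qm$. Independently for each key $w$, draw $S_w$ and $g_w$ as in the definition of $\Psi_w$, together with two independent copies $y_w,y'_w$ of $Y_1$. Define

$$S'_w=\{v\in S_w:y_w[v]\ne y'_w[v]\},\qquad G(X)=\prod_w g_w(\pi,X,y_w)\,g_w(\pi,X,y'_w).$$

Expanding all the squares gives

$$\mathbb E_X\prod_w\Psi_w=\mathbb E_{\text{draws}}\,\mathbb E_X\!\left[(-1)^{F(X)}G(X)\right],\qquad F(X)=\sum_w\sum_{v\in S'_w}e_w[v].$$

Mark the following positions of $X_1$:

$$\Omega=\{Qu+w:\ 0\le w<Q,\ u\in\operatorname{ch}(S'_w)\}.$$

By Definition 4,

$$F(X)=\sum_{v\in\Omega}\ \prod_{j=1}^D X_j\!\left[\lfloor v/K^{j-1}\rfloor\right].$$

Regard $X_1,\dots,X_D$ as a tower whose seed is the indicator of $\Omega$. Then $F=\varphi_{S^*}$, where $S^*$ is the set of all positions of $X_D$. Moreover,

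$$\operatorname{dens}(S^*)=\frac{|\Omega|}{Qm}=\frac{\sum_w|S'_w|}{Q\nu}.$$

Condition on the sets $S_w$. Their total size is at least $4^{-D}Q\nu\ge64\kappa Q\nu$, and each element is kept in $S'_w$ independently with probability $1/2$. By (3), we have $\operatorname{dens}(S^*)\ge4^{-D-1}$ except with probability $\zeta$.

Fix draws for which this holds. Apply Lemma 2 with $J=D$, $\theta=4^{-D-1}$, $\mathcal S_D=\{S^*\}$ and initial depth $0$. Every set $S$ in the resulting first family meets $\Omega$. So $\varphi_S=\sum_{u\in S\cap\Omega}X_1[u]$ is a nonzero linear form and is $0$-hidden, as required.

It follows that $F$ is a $(D-1)$-hidden function of $X_D$, except with probability $2^{-2\kappa m}$ over $X_1,\dots,X_{D-1}$. The function $G$ depends on states in layers at most $r\le D-1$, at no more than $2Q\nu\le3m/K$ continuation positions. Lemma 1 gives

$$\left|\mathbb E_X[(-1)^FG]\right|\le2^{-2\kappa m}+2^{-\kappa m/2}\le2\zeta .$$

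The exceptional draws contribute at most another $\zeta$. ∎

**Proof of Lemma 4.** Suppose that $\Psi_{w(Z)}((\pi_0,Z),X)\ge\eta$ for all $Z$ and $X$. Fix $X$. For $0\le j\le Q$, define

$$P_j(Z)=\prod_{0\le w<j}\Psi_w((\pi_0,Z),X),\qquad \mu_j=\mathbb E_ZP_j(Z).$$

Thus $P_j\ge0$ and $\mu_0=1$.

Expand $P_j$ with the draws from the proof of Lemma 3, whose distribution does not depend on $Z$. For fixed draws, the sign factor is constant in $Z$. This is because each $w$ in the product is a fixed key, so $e_w$ depends only on $X$.

The remaining factor is a function of the states in layers $0,\dots,r$ of the continuations $(X,y_w)$ and $(X,y'_w)$. These share the segment $X$, so their total number of positions is at most

$$|X|+2Q\nu\le3|X_1|=3|Z|/K.$$

Apply Lemma 1 and average over the draws. For every $a\ne0$,

$$\left|\mathbb E_Z\!\left[(-1)^{\langle a,w(Z)\rangle}P_j(Z)\right]\right|\le2^{-\kappa|Z|/2}\le\zeta .$$

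For $j<Q$, view $j$ as a key. The identity

$$\mathbf 1[w(Z)=j]=\frac1Q\sum_{a}(-1)^{\langle a,w(Z)\rangle+\langle a,j\rangle}$$

then yields $\mathbb E_Z\bigl[P_j\,\mathbf 1[w(Z)=j]\bigr]\ge\mu_j/Q-\zeta$.

The next factor $\Psi_j$ is always nonnegative, and by assumption it is at least $\eta$ when $w(Z)=j$. Hence

$$\mu_{j+1}\ge\eta\left(\frac{\mu_j}{Q}-\zeta\right).\tag{4}$$

Let $\rho=\eta/(2Q)$. Since $2Q\le2^{\kappa\nu}$, we have $\rho\ge2^{-5\kappa\nu}$. So $\zeta\le\rho^Q\le\rho^j/(2Q)$ for every $j<Q$. Induction with (4) now gives $\mu_j\ge\rho^j$, and in particular

$$\mu_Q\ge2^{-5\kappa Q\nu}>3\zeta .$$

This holds for every $X$. But Lemma 3, applied to each prefix $(\pi_0,Z)$ and averaged over $Z$, gives $\mathbb E_X\mu_Q\le3\zeta$. This is a contradiction. ∎

## Appendix B: Deferred Proofs for the Constructions

**Proof of Theorem 2.** Let $N=n+k+1$ be the processed length.

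*An attention primitive.* The positional encoding gives each position $O(\log n)$-bit codes for itself, its block and its parent, written as $\pm1$ vectors. A head selects one kind of code and uses the score $2\ln N\cdot\langle q,\operatorname{code}(u)\rangle$, where $q$ is the desired code.

Matching positions receive equal weight. Every other position has relative weight at most $N^{-4}$. For values in $\{0,1\}$, the head therefore returns the mean over the matching positions with error at most $N^{-3}$ per coordinate. Precision $O(\log N)$ keeps the total error, including rounding, below $1/(4N)$.

In every use below, the number of matching positions is known and positive. Multiplying by it and rounding recovers the exact integer sum, and hence its parity. Each position keeps its token and its computed values in separate coordinates, and ignores the heads it does not need.

*Stage 0.* The values $V_1$ are the input bits. For $2\le j\le L$, layer $j-1$ lets each position of $Y_j$ sum $V_{j-1}$ over its children and multiply by its own bit. In layer $L$, the last position of the stage sums $V_L[u]\operatorname{lab}(u)$ over $Y_L$. It emits $w_1$ as a thought token.

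*Stage $i\ge1$.* In layer 1, every position $u$ of $X_D$ reads the token $w_i$. In layer 2, it uses $D$ heads to fetch the factors of $U_{w_i}[u]$, and multiplies them. For $1\le j\le s$, layer $2+j$ computes $V_j$ on $Y_j$ by summing over children.

Layer $L=s+3$ computes $w_{i+1}$. If $i<k$, the last position of the stage does this and emits the key. If $i=k$, the delimiter does it and outputs the lowest bit.

All position-wise operations are rounding, parity, conjunction and index arithmetic on $O(\log n)$ numbers of $O(\log n)$ bits. ReLU networks of polylogarithmic size implement them. ∎

**Proof of Proposition 1.** Give every state extra registers for its position and, where applicable, its input symbol.

(a) After $\#$, generate the entire stream that the original decoder would process. Run the original layers on this copy, with shifted positions and with scans that skip the first $n+1$ positions.

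In its first-layer scan, each position from $\#$ onward also retrieves the next input symbol to be copied. Its index is known, because the insertion places are fixed. The decoder emits either this symbol or the original thought token, as appropriate. The copy has $n+k+1$ tokens and is followed by the original $T$ post-input tokens.

(b) Cut the original stream just before each interleaved token, producing segments $0,\dots,k$. Assign each interleaved token to the last input position before it, its *host*. Each position has registers for its own $L+1$ original states and for those of the tokens it hosts.

Layer $iL+\ell$ of the new decoder computes the original layer-$\ell$ states of segment $i$. By induction, all the layer-$(\ell-1)$ states it needs are already stored. A scan carries one original accumulator for each position that the scanning position represents. It visits the stored states in their original order, skipping those that come after the represented position.

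For $i<k$, after layer $(i+1)L$ the host of the next interleaved token holds the last-layer state that determines this token. It computes the token's embedding locally. The delimiter and the post-input tokens belong to segment $k$ and are processed in the last $L$ layers.

For fixed $L$ and $k$, both simulations have size $O(B+\log n)$. ∎
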